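# Minimax-Optimal Model Optimism in Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-optimistic algorithms plan in the most favorable MDP within a set of candidates. The framework of Neu and Pike-Burke requires this set to contain the true MDP, and its regret bounds exceed the minimax rate by a factor of $\sqrt S$. We analyze the same planning problem with Kullback–Leibler or Hellinger balls that may be far too small to contain the truth. With $S$ states, $A$ actions, horizon $H$ and $K$ episodes, we obtain expected regret
$$O\Big(\sqrt{H^3SAK}+H^2SA\log^2(2SAH)\Big).$$
This matches the minimax lower bound up to a universal constant once $K\ge HSA\log^4(2SAH)$, while no algorithm improves on the trivial order $HK$ before $K\asymp HSA$. The only earlier bound that is optimal up to a constant needs $H^2S^2$ times as many episodes to become so. We also prove a high-probability bound, which gives the optimal sample complexity of best-policy identification at every confidence level and every accuracy $\varepsilon\le H/\log^2(2SAH)$.

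## 1 Introduction

A reinforcement learning agent has to collect reward in an environment whose dynamics it can only learn by acting. A standard way to make it explore is to keep a set of candidate models and follow the best policy of the best candidate. Neu and Pike-Burke [14] call such algorithms *model-optimistic*. They showed that when the candidates form a product of divergence balls, this amounts to dynamic programming with an exploration bonus given by the conjugate of the divergence. Their main regret theorem bounds the regret by the sum of these bonuses, on the event that every ball contains the true transition distribution.

That event is expensive. Covering a distribution on $S$ states from $n$ samples takes a Kullback–Leibler radius of order $S/n$, and the resulting bounds are $\sqrt S$ times too large. Whether model-optimistic methods can be optimal in tabular episodic MDPs was left open in [14].

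*Value-optimistic* methods, which design the bonus directly, have since advanced in two directions. Zhang, Chen, Lee and Du [18] attain the minimax rate $\sqrt{H^3SAK}$ for all $K$, up to a factor $\log^{5/2}(SAHK)$. Zamir, Boone, Zurek and Chen [17] remove all logarithmic factors, but only after about $H^3S^3A$ episodes.

In this paper we show that a model-optimistic algorithm improves on both results. We replace the regret theorem of [14] by one that needs no coverage event. A ball then only has to contain *some* distribution that is nearly as favorable as the true one, and a radius with no factor of $S$ is enough for this. With radii determined by visit counts, the leading term of the regret is $\sqrt{H^3SAK\log(2H)}$. With radii tuned during the backward pass, it is $\sqrt{H^3SAK}$. In both cases the remaining term is $H^2SA\log^2(2SAH)$.

## 2 Background on Markov Decision Processes and Optimistic Planning

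**Episodic MDPs.** We consider an MDP with state set $\mathcal S$ of size $S$, $A$ actions, horizon $H$ and initial distribution $\alpha$. A *triple* $z=(x,a,h)$ consists of a state, an action and a stage, and $Z=SAH$ is the number of triples. Each triple has a known reward $r_z\in[0,1]$ and an unknown next-state distribution $P_z$. We write $V_h^\pi$ for the value function of a policy $\pi$, and $V_h^*$ for that of a deterministic optimal policy $\pi^*$. All value functions vanish at stage $H+1$.

For a distribution $p$ and a function $f$ on $\mathcal S$, let $pf$ be the mean and $\mathbb V_p(f)$ the variance of $f$ under $p$. We abbreviate $\mathbb V_z=\mathbb V_{P_z}$ and $\log_+u=\max\{0,\log u\}$. The letter $C$ denotes a universal constant that may change from line to line.

**Divergences and their conjugates.** Throughout, $D(p,\hat p)$ is convex and lower semicontinuous in $p$, and satisfies
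$$\sum_y\Big(\sqrt{p(y)}-\sqrt{\hat p(y)}\Big)^2\ \le\ D(p,\hat p)\ \le\ \sum_y\hat p(y)\log\frac{\hat p(y)}{p(y)}.\tag{1}$$
Both ends of (1) are admissible choices. The left one is the squared Hellinger distance, and the right one is the divergence used by KL-UCRL [7]. As in [14], the conjugate is
$$D_*(f\,|\,\epsilon,\hat p)=\max\{(p-\hat p)f:\ p\text{ a distribution},\ D(p,\hat p)\le\epsilon\},\qquad\epsilon\in(0,\infty].$$

**Optimistic planning.** Given centers $\hat P_z$ and radii $\epsilon_z$, a model-optimistic algorithm maximizes the expected return jointly over policies and over models $\tilde P$ with $D(\tilde P_z,\hat P_z)\le\epsilon_z$ for all $z$. The dual form of this problem [14, Propositions 1 and 2] is the recursion
$$V_h^+(x)=\max_a\Big\{r_z+\hat P_zV_{h+1}^++D_*(V^+_{h+1}\,|\,\epsilon_z,\hat P_z)\Big\},\qquad z=(x,a,h),\tag{2}$$
and a greedy policy for (2) solves the joint problem. We work directly with (2).

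## 3 Regret Minimization in Episodic MDPs

In episode $t$ the learner picks a policy $\pi_t$, receives an independent initial state $x_{1,t}\sim\alpha$, and visits triples $z_{1,t},\dots,z_{H,t}$. Its regret after $K$ episodes is
$$\mathfrak R_K=\sum_{t=1}^KR_t,\qquad R_t=V_1^*(x_{1,t})-V_1^{\pi_t}(x_{1,t}).$$

Domingues et al. [5] prove that for $K\ge HSA$, every algorithm has expected regret $\Omega(\sqrt{H^3SAK})$ on some MDP. Their theorem assumes $A\ge2$, $S=3+(A^d-1)/(A-1)\ge6$ and $H\ge3d$ for an integer $d$. Our claims of optimality refer to their bounds.

Model-optimistic algorithms include UCRL2 [11], KL-UCRL [7] and the variants in [14]. The best worst-case bound obtained for them in [14] is $\tilde O(\sqrt{H^3S^2AK})$. In average-reward MDPs, the extra $\sqrt S$ has been removed by adding constraints that involve the bias function [19, 3].

Among value-optimistic algorithms, UCBVI [2] first reached the minimax rate up to logarithms for large $K$. MVP [20] introduced monotone Bellman updates, and the version in [18] has regret $O\big((H^3SAK\log^5(SAHK/\delta))^{1/2}\big)$ for all $K$, with probability $1-\delta$. EQO [13] reduced the logarithmic factors by tolerating some underestimation. MORE-UCBVI [17] adapts the bandit algorithm MOSS [1] and has expected regret $O(\sqrt{H^3SAK}+H^3S^2A\log^2K)$.

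We borrow several ideas from these works. From [18] we take disjoint doubling blocks of samples, together with a union bound over the possible histories of block sizes. From [17] we take the insight that a MOSS-type confidence level should adapt to the variance as well as to the count. The observation that a divergence ball can bound a mean without containing the true distribution comes from empirical likelihood and robust optimization [15, 12, 6]. The statistic in Proposition 1 below is also central to nonparametric bandits [10, 8] and to the analysis of Bayes-UCBVI [16].

## 4 Optimism with Small Confidence Sets

We first specify the centers. For $n\in\{1,2,4,\dots\}$, the *block* $(z,n)$ consists of the $n$ next states observed on visits $n,\dots,2n-1$ to $z$. Let $\hat P_{z,n}$ be its empirical distribution. In episode $t$, the center for $z$ is $\hat P_{z,n}$, where $(z,n)$ is the largest block completed before that episode. An unvisited triple has an arbitrary center and infinite radius.

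Given a confidence parameter $\iota\ge1$, a visited triple has radius
$$\epsilon(\theta)=\frac{64(\iota+\theta)}{n},$$
where $\theta$ is chosen by one of two rules.

- **Count rule.** Take $\theta=\log_+\dfrac{t}{SAn}$, in analogy with anytime MOSS [4].
- **Self-tuned rule.** Take the least $\theta\ge0$ such that
$$D_*\big(V^+_{h+1}\,\big|\,\epsilon(\theta),\hat P_{z,n}\big)\ \ge\ \frac Hn\Big(3+e^{-\theta}\sqrt{t/Z}\Big),\tag{3}$$
and take $\theta=\infty$ if there is none.

The algorithm solves (2) backward, obtains values $V^+_{h,t}$, and follows a greedy policy $\pi_t$. It does not need to know $K$.

Under the count rule, the sets are fixed before planning, as in [14]. Under the self-tuned rule, each radius is found by a monotone scalar search when the backward pass reaches its stage. In both cases, $\pi_t$ solves the model-optimistic problem for the resulting radii.

These sets need not contain the true model. If $P_z$ is uniform and $S\ge4n$, then $D(P_z,\hat P_{z,n})\ge1$ for every sample. The count rule gives a smaller radius than this as soon as $n>64(\iota+\log t)$. The following proposition takes the place of coverage.

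**Proposition 1.** *Let $\hat p$ be the empirical distribution of $n$ independent draws from a distribution $P$ on $\mathcal S$. Fix $f:\mathcal S\to\mathbb R$ and put $\Lambda=n\min\{D(p,\hat p):pf\ge Pf\}$. Then $\mathbb P(\Lambda>s)\le3e^{-s/13}$ for all $s>0$. In particular, $\mathbb Ee^{\Lambda/16}\le14$.*

The standard bound for the KL version of $\Lambda$ is $e(2n+1)e^{-s}$ [8]. Its exponent is better, but its prefactor would put a logarithm into our radii. From Proposition 1 we deduce that the algorithm is nearly optimistic on average.

**Proposition 2.** *Let $\Gamma_t=\big(V_1^*(x_{1,t})-V^+_{1,t}(x_{1,t})\big)_+$. Under either rule,*
$$\mathbb E\,\Gamma_t\le Ce^{-\iota}\sqrt{H^3SA/t}.$$

*Proof sketch.* We compare $V^+$ with an auxiliary value function that follows $\pi^*$ and uses the least favorable block at every triple. Monotonicity of the update places this function below $V^+$. It does not depend on the visit counts, so its value at stage $h+1$ is independent of the samples at stage $h$. Proposition 1 therefore applies at each stage, and the errors add up under the true occupancy measure of $\pi^*$. The full proof is in Appendix A.3.

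In [17], underestimation is instead propagated through the empirical model, using a bonus that includes a term of order $H^2S/n$. Our argument needs no such term.

### 4.1 Regret bounds without coverage

Let $\mathbb E_t$ denote expectation given the first $t-1$ episodes and $x_{1,t}$. With the centers and radii of episode $t$, define the Bellman error
$$e_t(z)=(\hat P_z-P_z)V^+_{h+1,t}+D_*(V^+_{h+1,t}\,|\,\epsilon_z,\hat P_z).$$
The next result replaces Theorem 4 of [14]. It holds for arbitrary centers and radii, and it charges only the part of the error that exceeds two variance terms.

**Proposition 3.** *For $\gamma>0$, let*
$$c_t(z)=\Big(|e_t(z)|-\frac1{8H}\mathbb V_z(V^+_{h+1,t}-V^*_{h+1})-\frac\gamma H\mathbb V_z(V^*_{h+1})\Big)_+.$$
*Then $R_t\le\frac32\Gamma_t+4\gamma H+2\,\mathbb E_t\sum_{h=1}^Hc_t(z_{h,t})$.*

Bounding the sum of these clipped errors gives our main result.

**Theorem 4.** *Let $\bar\iota=\iota$ under the self-tuned rule and $\bar\iota=\iota+\log H$ under the count rule. There is a universal constant $C$ such that, for every MDP, every $K\ge1$ and every $\iota\ge1$, the quantity*
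$$B=C\Big(\sqrt{H^3SAK\,\bar\iota}+H^2SA\big(\log^2(2SAH)+\iota\log(2H)\big)\Big)$$
*satisfies $\mathbb E\,\mathfrak R_K\le B$ and $\mathbb P(\mathfrak R_K>B)\le e^{-\iota}$. In particular, the self-tuned rule with $\iota=1$ gives*
$$\mathbb E\,\mathfrak R_K\le C\Big(\sqrt{H^3SAK}+H^2SA\log^2(2SAH)\Big).$$

*Proof sketch.* Write $V^+=V^*+(V^+-V^*)$. The first part is deterministic, and its main contribution to the clipped error is a geometric series over block sizes. The second part depends on the samples, and we control it by a union bound over the order in which blocks are completed. Proposition 3 lets us subtract a *constant* multiple of its normalized variance. The cost of the union bound is therefore additive and does not multiply $\sqrt K$. The full proof is in Appendix A.5.

**Comparison.** Table 1 lists the resulting bounds, with $\ell=\log(2SAH)$. Combining Theorem 4 with $\mathfrak R_K\le HK$ also gives $\mathbb E\,\mathfrak R_K\le C\ell\sqrt{H^3SAK}$ for every $K$. Thus the logarithmic factor of [18] is reduced even below the threshold in the table.

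| Algorithm | Order of expected regret | Optimal up to a constant when |
|---|---|---|
| Model optimism with coverage [14] | $\tilde O(\sqrt{H^3S^2AK})$ for large $K$ | – |
| Modified MVP [18] | $\sqrt{H^3SAK\log^5(SAHK)}$ | – |
| MORE-UCBVI [17] | $\sqrt{H^3SAK}+H^3S^2A\log^2K$ | $K\gtrsim H^3S^3A\,\ell^4$ |
| Count rule | $\sqrt{H^3SAK\log(2H)}+H^2SA\,\ell^2$ | $H=O(1)$ and $K\ge HSA\,\ell^4$ |
| Self-tuned rule | $\sqrt{H^3SAK}+H^2SA\,\ell^2$ | $K\ge HSA\,\ell^4$ |

*Table 1: Regret bounds for stage-dependent transitions. The lower bound $\Omega(\sqrt{H^3SAK})$ applies from $K=HSA$ onward.*

## 5 Optimism for Best-Policy Identification

We now apply the high-probability bound to the problem of finding a good policy. Let $v^\pi=\alpha V_1^\pi$ and $v^*=\alpha V_1^*$. A procedure is $(\varepsilon,\delta)$-PAC if it returns a policy with $v^\pi>v^*-\varepsilon$ with probability at least $1-\delta$.

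Assume the conditions on $S,A,H$ in Section 3, together with $\varepsilon\le H/24$ and $\delta\le1/16$. Then every such procedure needs $\Omega(H^3SA\varepsilon^{-2}\log(1/\delta))$ episodes in expectation on some MDP [5]. This bound is matched in [17] when $\varepsilon\lesssim1/(S\ell^2)$ and $\delta\ge e^{-SAH}$. We match it for all $\varepsilon\le H/\ell^2$, with no lower limit on $\delta$.

**Corollary 5.** *For all $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, there is an $(\varepsilon,\delta)$-PAC procedure that returns a deterministic policy and whose expected number of episodes is at most*
$$C\,\frac{H^3SA}{\varepsilon^2}\Big(1+\frac\varepsilon H\log^2(2SAH)\Big)\log\frac4\delta.$$

The proof is in Appendix B.

## 6 Conclusion

The extra $\sqrt S$ in the tabular bounds of [14] comes from requiring the confidence sets to contain the true model. With smaller sets, the same planning problem yields regret within a universal constant of the minimax rate for all $K\ge HSA\log^4(2SAH)$.

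We have not determined the exact rate in the window $HSA\ll K\ll HSA\log^4(2SAH)$, where our bound can exceed the lower bound by a factor of up to $\log(2SAH)$. We also do not know whether the factor $\sqrt{\log(2H)}$ is necessary for radii that depend only on counts. Finally, our proofs use the independence of samples from different stages, so they do not give the sharper rate available when all stages share one transition function.

# Appendix

## A Proofs of the Regret Bounds

**Conventions.** In this section we divide all rewards by $H$. Each update in (2) averages the next values under a probability distribution, so $V^+$ takes values in $[0,1]$, as does $V^*$. We write $\eta_t=\sqrt{Z/t}$.

We realize the interaction through independent variables $Y_{z,i}\sim P_z$, $i\ge1$, where the $i$th visit to $z$ leads to $Y_{z,i}$. The initial states are independent of these variables. Every block is then defined whether or not it is ever observed, and distinct blocks are independent.

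Sums over $n$ range over powers of two. By summing two geometric series, we have, uniformly in $c>0$,
$$\sum_n\min\{\sqrt{u_n},\,1/u_n\}\le C\qquad\text{for }u_n=c\sqrt n.\tag{4}$$
We often use $e^u\le1+u+u^2$ for $|u|\le1$.

The following lemma is a standard form of the law of total variance (cf. [2, 20]).

**Lemma 6.** *Fix a policy $\pi$, an initial state, and functions $f_h:\mathcal S\to[-1,1]$ with $f_{H+1}=0$. Along a trajectory of $\pi$, put $d_h=f_h(x_h)-P_{z_h}f_{h+1}$. Then*
$$\mathbb E_\pi\sum_h\mathbb V_{z_h}(f_{h+1})\le2\,\mathbb E_\pi\sum_h|d_h|.$$
*If all $f_h$ are nonnegative, $|d_h|$ can be replaced by $(d_h)_+$.*

*Proof.* The left side equals $\mathbb E_\pi\sum_h[f_{h+1}(x_{h+1})^2-(P_{z_h}f_{h+1})^2]$. Shifting the index of the first term bounds this by
$$\mathbb E_\pi\sum_h\big[f_h(x_h)^2-(P_{z_h}f_{h+1})^2\big]=\mathbb E_\pi\sum_hd_h\big(f_h(x_h)+P_{z_h}f_{h+1}\big).$$
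The last factor lies in $[-2,2]$, and in $[0,2]$ in the nonnegative case. ∎

### A.1 Properties of the optimistic update

Fix a block $(z,n)$ and an episode $t$, and write $\hat p=\hat P_{z,n}$. For $f:\mathcal S\to[0,1]$, let
$$b_\theta(f)=D_*(f\,|\,\epsilon(\theta),\hat p),\qquad\beta_\theta=\frac{3+e^{-\theta}/\eta_t}{n}.$$
Condition (3), with $f$ in place of $V^+_{h+1}$, now reads $b_\theta(f)\ge\beta_\theta$. Let $\mathrm{CB}(f)$ be $b_\theta(f)$ at the $\theta$ selected by the rule in use, and let $\mathcal T_{z,n,t}f=\hat pf+\mathrm{CB}(f)$. Note that $\mathrm{CB}(f)\ge0$.

**Lemma 7.**

*(a) Under the self-tuned rule,*
$$\mathrm{CB}(f)=\min\Big\{b_\infty(f),\ \inf_{0\le\theta<\infty}\max\{b_\theta(f),\beta_\theta\}\Big\}.$$

*(b) Under either rule, $f\le g$ implies $\mathcal T_{z,n,t}f\le\mathcal T_{z,n,t}g$.*

*(c) For finite $\epsilon$, $D_*(f\,|\,\epsilon,\hat p)\le2\sqrt{\epsilon\,\mathbb V_{\hat p}(f)}+\epsilon$.*

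*Proof.* (a) The function $b_\theta$ is nondecreasing in $\theta$. Convexity of $D$ makes the conjugate concave in $\epsilon>0$, so $b_\theta$ is continuous on $[0,\infty)$. By (1), $D(s\hat p+(1-s)p,\hat p)\le\log(1/s)$ for every $p$ and $s\in(0,1]$. Hence $b_\theta\to b_\infty=\max f-\hat pf$ as $\theta\to\infty$.

The function $\beta_\theta$ is continuous and decreasing. If the selected $\theta$ is finite, then either $\theta=0$ and $b_0\ge\beta_0$, or $b_\theta=\beta_\theta$. In both cases the infimum equals $b_\theta\le b_\infty$. If the selected $\theta$ is infinite, then $b_\theta<\beta_\theta$ for all finite $\theta$, and the infimum equals $\lim\beta_\theta\ge b_\infty$.

(b) For fixed $\theta$, the quantity $\hat pf+b_\theta(f)$ is the maximum of $pf$ over a fixed set of distributions, so it is monotone in $f$. This settles the count rule. The quantity $\hat pf+\beta_\theta$ is also monotone, and (a) settles the self-tuned rule.

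(c) Write $p-\hat p=2\sqrt{\hat p}\,(\sqrt p-\sqrt{\hat p})+(\sqrt p-\sqrt{\hat p})^2$. Multiply by $f-\hat pf\in[-1,1]$ and sum over states. The claim follows from Cauchy–Schwarz and the lower bound in (1). ∎

### A.2 The proof of Proposition 1

Let $X=Pf-f$, and let $X_1,\dots,X_n$ be its values on the sample. They have mean zero. Put $g=-\min_yX(y)\ge0$. If $g=0$, then every $X_i$ vanishes almost surely and $\Lambda=0$. Assume $g>0$, and define the concave function
$$F(\lambda)=\sum_{i=1}^n\log(1+\lambda X_i),\qquad0\le\lambda\le1/g,$$
with $\log0=-\infty$.

**Step 1: $\Lambda\le\max F$.** This is one direction of the duality of Honda and Takemura [10], and we include its proof. Let $\lambda$ maximize $F$. Since $F(\lambda)\ge F(0)=0$, all $1+\lambda X_i$ are positive. Put $m=F'(\lambda)/n$. Optimality gives $\lambda m\ge0$ and $(1-g\lambda)m\le0$.

The weights $\hat p(y)/(1+\lambda X(y))$ on the support of $\hat p$ sum to $1-\lambda m$. Add mass $\lambda m$ at a minimizer of $X$ to obtain a distribution $p$. Then $pX=m-g\lambda m\le0$, so $pf\ge Pf$. The upper bound in (1) gives $nD(p,\hat p)\le F(\lambda)$.

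**Step 2: small $\lambda$.** Let $k=12s/13$ and $\omega(u)=\min\{u^2,|u|\}$. Let $\lambda_0>0$ be the largest $\lambda\le1/g$ with $n\mathbb E\,\omega(\lambda X_1)\le k$. Put $u_i=\lambda_0X_i\ge-1$ and
$$F_1=\sum_{i:\,u_i>1}\log(1+u_i),\qquad F_2=\sum_{i:\,u_i\le1}u_i.$$
For $\lambda\le\lambda_0$ we have $F(\lambda)\le F_1+(\lambda/\lambda_0)F_2\le\max\{F_1,F_1+F_2\}$. Moreover,
$$\mathbb Ee^{F_1}=\big(1+\mathbb E[u_1;u_1>1]\big)^n\le e^k,\qquad\mathbb Ee^{F_1+F_2}\le\big(1+\mathbb Eu_1+\mathbb E[u_1^2;u_1\le1]\big)^n\le e^k.$$
Markov's inequality gives $\mathbb P(\max_{\lambda\le\lambda_0}F(\lambda)>s)\le2e^{k-s}=2e^{-s/13}$.

**Step 3: large $\lambda$.** If $\lambda_0<1/g$, then $n\mathbb E\,\omega(u_1)=k$ by continuity. For $u\ge-1$,
$$\sqrt{1+u}=1+\frac u2-\frac{u^2}{2(1+\sqrt{1+u})^2}\le1+\frac u2-\frac{\omega(u)}{12},$$
because $(1+\sqrt{1+u})^2\le6\max\{1,u\}$. Therefore
$$\mathbb P(F(\lambda_0)\ge0)\le\big(\mathbb E\sqrt{1+u_1}\big)^n\le e^{-k/12}=e^{-s/13}.$$
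When $F(\lambda_0)<0$, concavity and $F(0)=0$ make $F$ negative on $[\lambda_0,1/g]$.

The three steps prove the tail bound. Integrating it gives $\mathbb Ee^{\Lambda/16}\le1+\frac3{16}\big(\frac1{13}-\frac1{16}\big)^{-1}=14$. ∎

### A.3 The proof of Proposition 2

We first bound the largest shortfall of a single update over all block sizes.

**Lemma 8.** *Fix $z$, $t$ and $f:\mathcal S\to[0,1]$, and let $G_{z,t}(f)=\sup_n(P_zf-\mathcal T_{z,n,t}f)_+$. Under either rule,*
$$\mathbb E\,G_{z,t}(f)\le Ce^{-\iota}\eta_t\big(\mathbb V_z(f)+1/H\big).$$

*Proof.* Let $\sigma^2=\mathbb V_z(f)$. If $\sigma=0$ the shortfall vanishes almost surely, so assume $\sigma>0$. We bound $\sum_n\mathbb EG_n$, where $G_n=(P_zf-\mathcal T_{z,n,t}f)_+$.

For a given $n$, let $\Lambda$ be the statistic of Proposition 1 for the block $(z,n)$, and set
$$\Sigma=n(P_z-\hat P_{z,n})f,\qquad v=\mathbb E\Sigma^2=n\sigma^2,\qquad w=e^{\Lambda/64-\iota}.$$
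Then $G_n\le\Sigma_+/n$ and $\mathbb Ew^4\le14e^{-4\iota}$. If $b_\theta(f)<\Sigma/n$, the ball of radius $\epsilon(\theta)$ contains no $p$ with $pf\ge P_zf$, so $\Lambda>64(\iota+\theta)$. That is,
$$b_\theta(f)<\Sigma/n\quad\Longrightarrow\quad w>e^\theta.\tag{5}$$

*Count rule.* Let $n_0=t/(SA)$, so that $e^{-\theta}=\min\{1,n/n_0\}$. By (5), $G_n\le|\Sigma|we^{-\theta}/n$. With $u_n=\sqrt{n/n_0}$, Cauchy–Schwarz gives
$$\mathbb EG_n\le Ce^{-\iota}\frac\sigma{\sqrt n}\min\{1,n/n_0\}=Ce^{-\iota}\frac\sigma{\sqrt{n_0}}\min\{u_n,1/u_n\}.$$
Sum using (4), and note that $\sigma/\sqrt{n_0}=\eta_t\sigma/\sqrt H\le\eta_t(\sigma^2+1/H)$.

*Self-tuned rule.* Suppose $G_n>0$. Since $b_\infty(f)\ge\Sigma/n$, Lemma 7(a) provides a finite $\theta\ge0$ with $\max\{b_\theta(f),\beta_\theta\}<\Sigma/n$. By (5) and the definition of $\beta_\theta$, it follows that $w>1$, $\Sigma>3$ and $\eta_t\Sigma w>1$. Hence, on every outcome,
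$$G_n\le\frac{|\Sigma|w}{n}\qquad\text{and}\qquad G_n\le\frac{\eta_t^2w^2\,\Sigma^3\,\mathbb I\{\Sigma>3\}}{n}.\tag{6}$$

We claim that $\mathbb E[\Sigma^6;\Sigma>3]\le Cv^3$. The variable $\Sigma$ is a sum of independent centered terms bounded by $1$. Bennett's bound therefore gives $\mathbb Ee^{\lambda\Sigma}\le\exp(v(e^\lambda-1-\lambda))$ for $\lambda\ge0$.

- If $v\ge1/4$, take $\lambda=1/(2\sqrt v)\le1$. Then $\mathbb Ee^{\lambda\Sigma}\le e^{1/4}$, so $\mathbb E\Sigma_+^6\le C\lambda^{-6}\le Cv^3$.
- If $v<1/4$, take $\lambda=\log(1/v)>1$. Then $\mathbb Ee^{\lambda\Sigma}\le e$. On $\{\Sigma>3\}$ we have $\Sigma^6\le Ce^{\lambda(\Sigma-3)}=Cv^3e^{\lambda\Sigma}$, and the claim follows.

Now apply Cauchy–Schwarz to both bounds in (6). With $u_n=\eta_t\sigma\sqrt n$, this yields
$$\mathbb EG_n\le Ce^{-\iota}\min\big\{\sigma/\sqrt n,\ \eta_t^2\sigma^3\sqrt n\big\}=Ce^{-\iota}\eta_t\sigma^2\min\{1/u_n,u_n\}.$$
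Summing with (4) completes the proof. ∎

To prove Proposition 2, fix $t$. Set $U_{H+1}=0$ and, with $z=(x,\pi_h^*(x),h)$, define
$$U_h(x)=r_z+P_zU_{h+1}-G_{z,t}(U_{h+1})=r_z+\min\Big\{P_zU_{h+1},\ \inf_n\mathcal T_{z,n,t}U_{h+1}\Big\}.\tag{7}$$

Backward induction gives $0\le U_h\le V_h^*$. It also gives $U_h\le V^+_{h,t}$. Indeed, suppose $U_{h+1}\le V^+_{h+1,t}$. If $z$ uses the block $(z,n)$ in episode $t$, Lemma 7(b) shows that
$$V^+_{h,t}(x)\ge r_z+\mathcal T_{z,n,t}V^+_{h+1,t}\ge r_z+\mathcal T_{z,n,t}U_{h+1}\ge U_h(x).$$
If $z$ is unvisited, then $V^+_{h,t}(x)\ge r_z+\max U_{h+1}\ge U_h(x)$.

Let $q_x(z)$ be the probability that $\pi^*$ visits $z$ from the initial state $x$ in the true MDP. These weights are deterministic. Unrolling (7) gives
$$V_1^*(x)-U_1(x)=\sum_zq_x(z)\,G_{z,t}(U_{h+1}),$$
where $h$ is the stage of $z$.

The function $U_{h+1}$ depends only on the variables $Y_{z',i}$ of stages after $h$. It is thus independent of the blocks of $z$, and Lemma 8 applies conditionally on it:
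$$\mathbb E[V_1^*(x)-U_1(x)]\le Ce^{-\iota}\eta_t\Big(1+\mathbb E\sum_zq_x(z)\mathbb V_z(U_{h+1})\Big).$$

By (7), $U_h(x')-P_zU_{h+1}\le r_z\le1/H$ for every $z=(x',\pi_h^*(x'),h)$. Lemma 6 therefore bounds the last sum by $2$ for every realization of $U$. Finally, $\Gamma_t\le V_1^*(x_{1,t})-U_1(x_{1,t})$, and $x_{1,t}$ is independent of $U$. Hence $\mathbb E\Gamma_t\le Ce^{-\iota}\eta_t$, which is the claim in normalized units. ∎

### A.4 The proof of Proposition 3

We bound the variance of a difference of value functions by the Bellman errors themselves. The same device appears, for example, in [9].

Write
$$W_{h,t}=V^+_{h,t}-V_h^*,\qquad\sigma_z^2=\mathbb V_z(V^*_{h+1}),\qquad\mathcal E=\mathbb E_t\sum_h|e_t(z_{h,t})|.$$
For a triple $z=(x,a,h)$ chosen by $\pi_t$, we have $V^+_{h,t}(x)=r_z+P_zV^+_{h+1,t}+e_t(z)$. Summing along the trajectory gives $V^+_{1,t}(x_{1,t})-V_1^{\pi_t}(x_{1,t})\le\mathcal E$. Thus $R_t\le\Gamma_t+\mathcal E$.

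Let $\mathrm{gap}(z)=V_h^*(x)-r_z-P_zV^*_{h+1}\ge0$, so that $\mathbb E_t\sum_h\mathrm{gap}(z_{h,t})=R_t$. We apply Lemma 6 twice under $\pi_t$.

- For $f_h=V_h^*$, the terms $d_h=r_{z_h}+\mathrm{gap}(z_h)$ are nonnegative and have expected sum $V_1^*(x_{1,t})\le1$. Hence $\mathbb E_t\sum_h\sigma^2_{z_{h,t}}\le2$.
- For $f_h=W_{h,t}$, we have $d_h=e_t(z_h)-\mathrm{gap}(z_h)$. Hence $\mathbb E_t\sum_h\mathbb V_{z_{h,t}}(W_{h+1,t})\le2(\mathcal E+R_t)$.

In normalized units, $|e_t(z)|\le\frac18\mathbb V_z(W_{h+1,t})+\gamma\sigma_z^2+c_t(z)$. With $X_t=\sum_hc_t(z_{h,t})$, we obtain
$$\mathcal E\le\tfrac14(\mathcal E+R_t)+2\gamma+\mathbb E_tX_t\le\tfrac12\mathcal E+\tfrac14\Gamma_t+2\gamma+\mathbb E_tX_t.$$
Solving for $\mathcal E$ gives $R_t\le\frac32\Gamma_t+4\gamma+2\mathbb E_tX_t$. ∎

### A.5 The proof of Theorem 4

If $K<Z\bar\iota$, then $\mathfrak R_K\le K\le\sqrt{ZK\bar\iota}$ and there is nothing to prove. Assume $K\ge Z\bar\iota$, and set
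$$\eta=\sqrt{Z\bar\iota/K}=\eta_K\sqrt{\bar\iota}\le1,\qquad\gamma=27\eta.$$
Note that $\eta K=Z\bar\iota/\eta=\sqrt{ZK\bar\iota}$.

We only consider blocks with $2n-1\le K$, since no others can be completed. There are $M=Z\lfloor\log_2(K+1)\rfloor$ of them. For such a block, with samples $y_1,\dots,y_n$, define
$$L_{z,n}(f)=\sum_i\big(f(y_i)-P_zf\big),\qquad Q_{z,n}(f)=\sum_i\big(f(y_i)-P_zf\big)^2.$$
We have $Q_{z,n}(f)\ge n\mathbb V_{\hat P_{z,n}}(f)$.

#### A.5.1 Deviations along the optimal value function

**Lemma 9.** *Let $\chi_{z,n}=\big(|L_{z,n}(V^*_{h+1})|-3\eta n\sigma_z^2\big)_+$ and $\chi=\sum_{z,n}\chi_{z,n}$. Then $\mathbb Ee^{\eta\chi/2}\le e^{CZ}$.*

*Proof.* Put $v=n\sigma_z^2$. Then $\mathbb E\chi_{z,n}^2\le v$. Since $\eta\le1$,
$$\mathbb E[e^{\eta\chi_{z,n}};\chi_{z,n}>0]\le e^{-3\eta^2v}\,\mathbb Ee^{\eta|L_{z,n}(V^*_{h+1})|}\le2e^{-2\eta^2v}.$$
Use $e^y\le1+ye^y$ and Cauchy–Schwarz. With $u_n=\eta\sqrt v$, we get
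$$\mathbb Ee^{\eta\chi_{z,n}/2}\le1+u_ne^{-u_n^2}.$$
Since $ue^{-u^2}\le\min\{u,1/u\}$, (4) shows that the terms $u_ne^{-u_n^2}$ sum to at most $C$ for each $z$. The claim follows from the independence of the blocks. ∎

#### A.5.2 Deviations along the computed value functions

This step adapts the profile argument of [18]. For $f:\mathcal S\to[-1,1]$, let
$$\psi_{z,n}(f)=\frac1{32}\Big(|L_{z,n}(f)|+\frac1{16}Q_{z,n}(f)-\frac n8\mathbb V_z(f)\Big).$$

**Lemma 10.** *There are random variables $\xi_{z,n}\ge0$ such that, for all blocks and all $t\le K$,*
$$\psi_{z,n}(V^*_{h+1})\le\xi_{z,n}\qquad\text{and}\qquad\psi_{z,n}(W_{h+1,t})\le\xi_{z,n}.$$
*Their sum $\xi=\sum_{z,n}\xi_{z,n}$ satisfies $\mathbb Ee^\xi\le\exp(CZ\log^2(2K))$.*

*Proof.* First fix $f$, and let $\bar f=f-P_zf\in[-2,2]$. For either sign, the function $g=(\pm\bar f+\bar f^2/16)/32$ satisfies $|g|\le9|\bar f|/256\le1$. Therefore
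$$P_ze^g\le1+\Big(\frac1{512}+\frac{81}{256^2}\Big)\mathbb V_z(f)\le e^{\mathbb V_z(f)/256}.$$
Taking $n$th powers and adding the two signs gives $\mathbb Ee^{\psi_{z,n}(f)}\le2$.

Call a list of the $M$ blocks an *ordering* if the blocks of each triple appear in increasing size. There are at most $M^M$ orderings. For an ordering $o$, an index $0\le i\le M$ and $t\le K$, let $V^{o,i,t}$ be the values that the algorithm would compute in episode $t$ if exactly the first $i$ blocks of $o$ were complete. Define
$$\xi_{z,n}(o)=\max\Big\{0,\ \psi_{z,n}(V^*_{h+1}),\ \max_{i,t}\psi_{z,n}\big(V_{h+1}^{o,i,t}-V^*_{h+1}\big)\Big\}.$$

Fix $o$. Under either rule, $V_{h+1}^{o,i,t}$ is a function of the blocks at stages after $h$. Conditionally on those blocks, the variables $\xi_{z,n}(o)$ of stage $h$ are independent, and each $e^{\xi_{z,n}(o)}$ has mean at most $3+2(M+1)K\le7MK$. The variables of later stages are fixed by this conditioning. Integrating out stages $1,2,\dots,H$ in turn gives
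$$\mathbb E\exp\sum_{z,n}\xi_{z,n}(o)\le(7MK)^M.$$

Now let $\hat o$ list the blocks in the order in which the algorithm completes them, followed by the uncompleted blocks in increasing size. At the start of any episode $t$, the completed blocks form an initial segment of $\hat o$. Hence the computed values equal $V^{\hat o,i,t}$ for some $i$, and $\xi_{z,n}=\xi_{z,n}(\hat o)$ satisfies the two required inequalities. Summing over all orderings gives $\mathbb Ee^\xi\le(7M^2K)^M$. Since $Z\le K$, this is at most $\exp(CZ\log^2(2K))$. ∎

#### A.5.3 Summing the clipped errors

Suppose that $z$ uses the block $(z,n)$ in episode $t\le K$. We drop the indices of $L$, $Q$, $V^*$, $V^+$ and $W$, and put
$$v=n\sigma_z^2,\qquad\theta^*=\log_+\frac1{\eta_K\max\{1,\sqrt v\}},\qquad\rho=64(\bar\iota+2\theta^*).$$
Note that $\rho\le64(\bar\iota+\log K)$.

**The bonus.** Under the self-tuned rule, Lemma 7(a) gives $\mathrm{CB}(V^+)\le b_{\theta^*}(V^+)+\beta_{\theta^*}$. Since $\eta_t\ge\eta_K$, we have $n\beta_{\theta^*}\le4+\sqrt v$.

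Under the count rule, the selected parameter is $\log_+(H/(\eta_t^2n))$. This is at most $\log H+2\theta^*$, because $\max\{1,v\}\le n$.

In both cases, $n\,\mathrm{CB}(V^+)\le nD_*(V^+\,|\,\rho/n,\hat P_{z,n})+4+\sqrt v$. Apply Lemma 7(c) and the triangle inequality for the empirical standard deviation of $V^+=V^*+W$. This gives
$$n|e_t(z)|\le|L(V^*)|+|L(W)|+2\sqrt{\rho Q(V^*)}+2\sqrt{\rho Q(W)}+\rho+4+\sqrt v.$$

**The random terms.** By the AM–GM inequality and Lemma 10,
$$|L(W)|+2\sqrt{\rho Q(W)}\le|L(W)|+\frac{Q(W)}{16}+16\rho\le\frac n8\mathbb V_z(W)+32\xi_{z,n}+16\rho.$$
The same lemma gives $Q(V^*)\le2v+512\xi_{z,n}$, so
$$2\sqrt{\rho Q(V^*)}\le2\sqrt{2\rho v}+\rho+512\xi_{z,n}.$$
Also $|L(V^*)|\le3\eta v+\chi_{z,n}$. Since $\rho\ge64$ and $2\sqrt2+1/8\le3$, we conclude that
$$n|e_t(z)|\le\frac n8\mathbb V_z(W)+3\eta v+3\sqrt{\rho v}+\chi_{z,n}+C(\xi_{z,n}+\rho).\tag{8}$$

**The leading term.** Let $u_{z,n}=\eta_K\sigma_z\sqrt n$.

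- If $u_{z,n}>1$, then $\theta^*=0$ and $3\sqrt{\rho v}=24\sqrt{\bar\iota v}\le24\eta v$.
- If $0<u_{z,n}\le1$, then $\rho\le64\bar\iota\,(1+2\log(1/u_{z,n}))\le128\bar\iota/u_{z,n}$. Hence $3\sqrt{\rho v}\le C(\bar\iota/\eta)\sqrt{u_{z,n}}$. This bound is trivial when $u_{z,n}=0$.

Insert these bounds into (8), and recall that $\gamma=27\eta$. We obtain
$$n\,c_t(z)\le\chi_{z,n}+C\Big(\xi_{z,n}+\frac{\bar\iota}{\eta}\sqrt{u_{z,n}}\;\mathbb I\{u_{z,n}\le1\}+\log K+\min\{n,\bar\iota\}\Big).\tag{9}$$
Here we used $c_t(z)\le|e_t(z)|\le1$ to replace $\bar\iota$ by $\min\{n,\bar\iota\}$ in the last term.

**The sum.** Each triple is visited at most once before it has a completed block, and at most $2n$ times while it uses the block $(z,n)$. Hence $\sum_tX_t$ is at most $Z$ plus twice the sum of the right side of (9) over completed blocks.

By (4), the terms containing $u_{z,n}$ sum to at most $CZ\bar\iota/\eta=C\eta K$. The terms $\log K$ sum to at most $CZ\log^2(2K)$. For the last term, let $N_z$ be the total number of visits to $z$, so that $\sum_zN_z=HK$. Jensen's inequality gives
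$$\sum_z\sum_{n\le N_z}\min\{n,\bar\iota\}\le C\bar\iota\sum_z\log\Big(2+\frac{N_z}{\bar\iota}\Big)\le CZ\bar\iota\log\Big(2+\frac H{\eta^2}\Big)\le CZ\bar\iota\log(2H)+C\eta K.$$
Altogether,
$$\sum_{t=1}^KX_t\le C\Big(\eta K+Z\log^2(2K)+Z\bar\iota\log(2H)+\chi+\xi\Big).\tag{10}$$

#### A.5.4 Completing the proof

We have $e^{-y}\le1-y/2$ on $[0,1]$. By iterated conditioning, any sequence $X'_t\in[0,H]$ adapted to a filtration $(\mathcal F_t)$ therefore satisfies
$$\mathbb E\exp\Big(\frac1{2H}\sum_{t=1}^K\big(\mathbb E[X'_t\,|\,\mathcal F_{t-1}]-2X'_t\big)\Big)\le1.\tag{11}$$
In particular, $\Upsilon=\sum_t(\mathbb E_tX_t-2X_t)$ satisfies $\mathbb Ee^{\Upsilon/(2H)}\le1$. Proposition 3 and (10) give
$$\mathfrak R_K\le\frac32\sum_t\Gamma_t+2\Upsilon+C\Big(\eta K+Z\log^2(2K)+Z\bar\iota\log(2H)+\chi+\xi\Big).\tag{12}$$

*In expectation.* Proposition 2 gives $\mathbb E\sum_t\Gamma_t\le Ce^{-\iota}\sqrt{ZK}$. Jensen's inequality, applied to (11) and Lemmas 9 and 10, gives
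$$\mathbb E\Upsilon\le0,\qquad\mathbb E\chi\le CZ/\eta,\qquad\mathbb E\xi\le CZ\log^2(2K).$$

*With high probability.* Let $s=\iota+\log4\le3\iota$. By Markov's inequality, each of the following bounds fails with probability at most $e^{-\iota}/4$:
$$\sum_t\Gamma_t\le C\sqrt{ZK},\qquad\Upsilon\le2Hs,\qquad\chi\le\frac{2(CZ+s)}\eta,\qquad\xi\le CZ\log^2(2K)+s.$$

In both cases, $H\le Z$ and $(Z+s)/\eta\le C\eta K$ show that (12) is at most
$$C\Big(\sqrt{ZK\bar\iota}+Z\log^2(2K)+Z\bar\iota\log(2H)\Big).$$
Finally,
$$\log^2(2K)\le2\log^2(2Z)+C\sqrt{K/Z},\qquad\bar\iota\log(2H)\le\iota\log(2H)+\log^2(2Z).$$
Multiplying by $H$ restores the original units and proves the theorem. ∎

## B The Proof of Corollary 5

We return to the original units. Run the self-tuned algorithm with $\iota=\log(4/\delta)$ for $K$ episodes. Apply (11) to the variables $R_t\in[0,H]$, conditioning on the previous episodes. Together with Theorem 4, this shows that with probability at least $1-\delta/2$,
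$$\sum_{t=1}^K(v^*-v^{\pi_t})\le2B+2H\iota.$$

We choose $K$, of the order stated in the corollary, so that the right side is at most $K\varepsilon/16$. On this event, the average $\bar v=K^{-1}\sum_tv^{\pi_t}$ lies in $[v^*-\varepsilon/16,\,v^*]$. Moreover, at least half of the policies $\pi_t$ are *good*, meaning that $v^{\pi_t}\ge v^*-\varepsilon/8$.

Let $k=\lceil\log_2(4/\delta)\rceil$ and $m=\lceil32H^2\varepsilon^{-2}\log(8(k+1)/\delta)\rceil$. We select a policy as follows.

1. Estimate $\bar v$ by the mean return $\hat v$ of $m$ episodes, drawing a new uniformly random policy from $\pi_1,\dots,\pi_K$ for each episode.
2. Draw one uniformly random policy from the same list and run it for $m$ episodes. Return it if its mean return is at least $\hat v-\varepsilon/2$.
3. Perform step 2 at most $k$ times. If all $k$ candidates are rejected, return $\pi_1$.

By Hoeffding's inequality, each of the at most $k+1$ estimates has error greater than $\varepsilon/8$ with probability at most $\delta/(4(k+1))$. Suppose that all estimates are accurate and the regret event holds. A good candidate then has an estimate of at least $v^*-\varepsilon/4\ge\hat v-3\varepsilon/8$, so it is accepted. Any accepted candidate satisfies
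$$v^\pi\ge\hat v-5\varepsilon/8\ge\bar v-3\varepsilon/4>v^*-\varepsilon.$$
The total failure probability is thus at most $\delta/2+\delta/4+2^{-k}\le\delta$.

It remains to count episodes. With probability at least $1-\delta$, the regret event holds and $\hat v$ is accurate. In that case, each execution of step 2 independently ends the procedure with probability at least $1/3$. The expected number of executions is therefore at most $3+k\delta\le C$. The expected number of episodes is at most $K+Cm$, and $m\le CH^2\varepsilon^{-2}\log(4/\delta)$. ∎
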